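# Weight Decay meets Description Length: A Short Proof that Parallel ReLU Networks Are Locally Adaptive

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang proved that a parallel deep ReLU network trained with weight decay estimates Besov functions at nearly the minimax rate, however many subnetworks it has. We give a short proof of this theorem. The main observation is that the weight decay penalty bounds the number of bits needed to describe the network, up to an error exponentially small in the depth. One Gaussian moment computation then controls the penalized estimator directly, with no $\ell_{2/L}$ reformulation and no auxiliary constrained estimator. The proof also gives more. It removes an assumption on the regularization path, weakens the smoothness condition to $\alpha>d/p$, and attains the minimax exponent in the sample-size term with a regularization factor that does not depend on the smoothness.

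## 1 Introduction

*Why* does weight decay keep an arbitrarily large network from overfitting? The penalty measures the size of the weights, while classical risk bounds measure how many functions an estimator can choose from. We show that, for deep parallel networks, the first quantity controls the second by an elementary count.

**Local adaptivity.** A regression function may be smooth in one region and rough in another. Besov and bounded variation (BV) classes model this behavior. On such classes, linear estimators, including kernel ridge regression, can be polynomially slower than the minimax rate (Donoho & Johnstone, 1998). Suzuki (2019) showed that deep ReLU networks reach the minimax rate up to logarithms when their number of nonzero weights is suitably constrained.

**Parallel networks with weight decay.** Zhang & Wang (2023) replaced this constraint by ordinary weight decay on a sum of narrow subnetworks of depth $L$. Their proof has five stages:

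1. Rewrite training as regression with an $\ell_{2/L}$ penalty.
2. Bound the metric entropy of an $\ell_{2/L}$ hull of subnetworks.
3. Construct spline approximations with controlled weighted $\ell_{2/L}$ coefficients.
4. Analyze a *constrained* estimator using Bernstein's inequality.
5. Return to the penalized estimator under an assumption on the regularization path.

We know of no other proof of their theorem. The closest later argument, by Zhang et al. (2023) for residual networks, also studies a constrained estimator, and it adds chaining.

*Table 1: The two proofs compared.*

| | Estimator analyzed | Probabilistic tools | Path assumption | Smoothness | $\lambda$ depends on $\alpha$ |
|---|---|---|---|---|---|
| Zhang & Wang (2023) | constrained, then penalized | Bernstein, union bound, tail integration | yes | $\alpha>d/p+1$ | yes |
| This paper | penalized | one exponential moment | no | $\alpha>d/p$ | no |

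**Summary of results.** We prove their theorem in a stronger form (Theorem 1) from three statements.

1. The penalty of a parallel network bounds its description length (Theorem 4).
2. Consequently, the penalized estimator satisfies an oracle inequality (Proposition 6).
3. A Besov function is approximated to within about $N^{-\alpha/d}$ by $N$ subnetworks, each with penalty $O(L)$ (Theorem 9).

The only external result needed for Theorem 1, beyond elementary inequalities, is the classical B-spline expansion of a Besov function stated in Section 2.2. Comparing a penalty with a code length is a method of Barron et al. (2008). Appendix A credits the other ideas we borrow.

## 2 Preliminary

### 2.1 Notation and Problem Setup

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i=1,\dots,n$. The points $x_i\in[0,1]^d$ are fixed and arbitrary, $|f_0(x_i)|\le1$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. Identifying a function with its values at the design points, put
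$$
\langle u,v\rangle_n=\frac1n\sum_{i=1}^nu_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n,\qquad \mathrm{MSE}(\hat f)=\mathbb E\|\hat f-f_0\|_n^2 .
$$
We write $\rho(t)=\max(t,0)$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$. Constants hidden in $\lesssim$ may depend on $\alpha,d,p,q,\sigma$ and an upper bound on the Besov norm of $f_0$. They never depend on $n$, the design, or the size of the network.

### 2.2 Besov Spaces and Bounded Variation Spaces

Let $B^\alpha_{p,q}$ be the usual Besov space on $[0,1]^d$, with $1\le p,q\le\infty$ and $\alpha>d/p$. Its elements are taken to be continuous. Set
$$
m=\lceil\alpha-1\rceil,\qquad \gamma=\min(1,\alpha-d/p),
$$
and let $r$ be the odd number in $\{m+2,m+3\}$. The tensor-product cardinal B-spline of degree $r$ is
$$
\psi(x)=\prod_{i=1}^d\varphi(x_i),\qquad \varphi(t)=\frac1{r!}\sum_{j=0}^{r+1}(-1)^j\binom{r+1}{j}\rho(t-j)^r .
$$
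The function $\varphi$ is nonnegative and vanishes outside $(0,r+1)$. The integer translates of $\psi$ sum to one.

**B-spline expansion** (DeVore & Popov, 1988; Dũng, 2011a; stated in Dũng, 2011b, Theorem 2.1(i)). *Every $f_0\in B^\alpha_{p,q}$ has a uniformly convergent expansion on $[0,1]^d$ of the form*
$$
f_0(x)=\sum_{k\ge0}\sum_{\nu\in\mathbb Z^d}a_{k,\nu}\,\psi(2^kx-\nu),\qquad \|(a_{k,\nu})_\nu\|_p\le F\,2^{-k(\alpha-d/p)}, \tag{1}
$$
*where $0<F\lesssim1$ and level $k$ has at most $(2^k+r)^d$ nonzero terms.*

For $d=1$, the class $BV(m)$ consists of the functions whose $m$th derivative has finite total variation. It embeds in $B^{m+1}_{1,\infty}$ (DeVore & Lorentz, 1993).

## 3 Main Results: Parallel ReLU Networks

A *subnetwork* of width $w$ and depth $L$ is a function
$$
g(x)=W_L\,\rho\big(W_{L-1}\cdots\rho(W_1x+b_1)\cdots+b_{L-1}\big)+b_L
$$
with $w$ units in each hidden layer and a scalar output. Its penalty is $R(g)=\sum_\ell\|W_\ell\|_F^2$. Biases are neither penalized nor bounded. A *parallel network* is a sum $f=g_1+\dots+g_M$, with $R(f)=\sum_jR(g_j)$. A network is always understood to come with its parameters. The estimator is any measurable choice of global minimizer
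$$
\hat f\in\arg\min_f\ \|y-f\|_n^2+\lambda R(f). \tag{2}
$$

**Theorem 1.** *Let $f_0\in B^\alpha_{p,q}$ with $\alpha>d/p$. Let $L\ge3$, $w\ge(m+5)d+8$ and $M\ge1$, and take*
$$
\lambda=\frac{128\,\sigma^2w^2L\log(6w)}{n}+\frac4L\,2^{-L/2}.
$$
*There is a constant $c>0$, depending only on $m$, $d$ and $\gamma$, such that*
$$
\mathrm{MSE}(\hat f)\lesssim\Big(\frac{w^2L^2\log(6w)}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}+M^{-2\alpha/d}+e^{-cL}. \tag{3}
$$
*In particular, if $M\gtrsim n^{\frac{1-2/L}{2\alpha/d+1-2/(pL)}}$, then*
$$
\mathrm{MSE}(\hat f)\lesssim\Big(\frac{w^{4-4/L}L^{2-4/L}}{n^{1-2/L}}\Big)^{\frac{2\alpha/d}{2\alpha/d+1-2/(pL)}}+e^{-cL}. \tag{4}
$$

Section 4 states the steps of the proof, and Appendices B–D prove them. We first discuss the statement.

**Relation to the original theorem.** Bound (4) is Theorem 1 of Zhang & Wang (2023), in the extended form given in their Appendix F. It has the same condition on $M$ and the same dependence on $n$, $w$ and $L$, without their logarithmic factor. In their range $\alpha-d/p>1$ we have $m\ge1$ and $\gamma=1$. Thus $w\ge14md$ suffices, and $c$ depends only on $m$ and $d$. Their exponent $c_6$ is likewise an unspecified constant, allowed to depend on $m$, $d$ and $p$.

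**The role of depth.** The exponent of $n$ in (3) does not involve $L$. Depth is needed only to make the last term small.

**Corollary 2.** *Fix $w$ as in Theorem 1. If $M\ge n^{d/(2\alpha+d)}$ and $c^{-1}\log n\le L\lesssim\log n$, then*
$$
\mathrm{MSE}(\hat f)\lesssim\big((\log n)^2/n\big)^{\frac{2\alpha}{2\alpha+d}} .
$$

This is the minimax rate up to a logarithmic factor.

**Overparameterization and tuning.** There is no upper limit on $M$, and $\lambda$ involves only $n,\sigma,w,L$. A single estimator therefore satisfies (3) for all Besov classes that its width accommodates.

**Bounded variation classes.** Taking $\alpha=m+1$ and $p=d=1$ gives the following.

**Corollary 3.** *If $f_0\in BV(m)$ with $m\ge1$, and $w\ge m+13$, then*
$$
\mathrm{MSE}(\hat f)\lesssim\big(w^2L^2\log(6w)/n\big)^{\frac{2m+2}{2m+3}}+M^{-(2m+2)}+e^{-cL}.
$$

## 4 Proof Overview

From now on, $L$ and $w$ are as in Theorem 1. Define
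$$
T(f)=\frac{4R(f)}{L},\qquad \mu=\frac{\lambda L}{4},\qquad A=4w^2L^2\log(6w),\qquad \delta=\sqrt d\,2^{-L}.
$$
We call $T(f)$ the *cost* of $f$. The penalty in (2) equals $\mu T(f)$, and the choice of $\lambda$ in Theorem 1 becomes
$$
\mu=\frac{8\sigma^2A}{n}+2^{-L/2}. \tag{5}
$$

### 4.1 Weight Decay as a Description Length

A subnetwork of cost $t<1$ is within $\delta t$ of a constant, so it needs no description. A subnetwork of cost $t\ge1$ can be described to accuracy $\delta$, up to a constant, with $O(At)$ bits. Both bounds are linear in $t$, so they add over any number of subnetworks.

**Theorem 4.** *There are finite sets of functions $\mathcal S_0,\mathcal S_1,\dots$, depending only on $d,w,L$, such that $\sum_K|\mathcal S_K|e^{-AK}\le2$ and the following holds. For every parallel network $f$, there are $K\le T(f)$ and $h\in\mathcal S_K$ with*
$$
\|f-f(0)-h\|_\infty\le\delta\,T(f).
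$$

The proof, in Appendix B.2, uses the following rounding lemma, proved in Appendix B.1.

**Lemma 5.** *Let $\mathcal G$ be the set of functions $g-g(0)$, where $g$ is a subnetwork with $\|W_\ell\|_F\le1$ for all $\ell$ and arbitrary biases. Every element of $\mathcal G$ has supremum norm at most $\sqrt d$. For $0<\eta\le1$, the set $\mathcal G$ has a $\sqrt d\,\eta$-cover in that norm with at most $(6Lw/\eta)^{2w^2L}$ elements.*

### 4.2 Estimation Error Analysis

Choosing from $\mathcal S_K$ lets an estimator fit noise worth at most about $\sigma^2AK/n$. By (5), the penalty already charges this amount. Appendix B.3 makes this precise.

**Proposition 6.** *For every fixed parallel network $f$ with $M$ subnetworks,*
$$
\mathrm{MSE}(\hat f)\lesssim\|f-f_0\|_n^2+\mu T(f)+\frac1n+2^{-L/2}.
$$

### 4.3 Approximation Error Analysis

We keep the large terms of (1) and assign one subnetwork to each.

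**Proposition 7.** *For every real $N>0$, some sum of at most $N$ terms of (1), all at levels $k\le(3/\gamma)\log_2N$, approximates $f_0$ with uniform error $\lesssim N^{-\alpha/d}$.*

**Lemma 8.** *There are $c_0,C_0>0$, depending only on $m$ and $d$, and a subnetwork $\tilde\psi$, such that $\|W_\ell\|_F\le C_0$ for all $\ell$ and $|\tilde\psi-\psi|\le C_0e^{-c_0L}$ on $\mathbb R^d$.*

A dilation by $2^k$ with $k\le L$ can be spread over the layers, at most doubling each weight. Every retained term therefore has bounded cost, and it is enough to count terms.

**Theorem 9.** *Let $c_1=\min(c_0/2,\gamma/5)$ and $0<N\le\min(M,e^{c_1L})$. Some parallel network $f$ with $M$ subnetworks satisfies*
$$
T(f)\lesssim N,\qquad \|f-f_0\|_\infty\lesssim N^{-\alpha/d}+e^{-c_1L}.
$$

These three statements are proved in Appendix C. Theorem 1 follows by inserting this network into Proposition 6 and balancing $N^{-2\alpha/d}$ against $\mu N$ (Appendix D).

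## 5 Conclusion and Discussion

Weight decay on a deep parallel network acts as a model selection penalty. One unit of cost buys at most $O(A)$ bits of description, and a bounded amount of cost buys one B-spline at any relevant location and scale. Local adaptivity follows from these two facts.

Like the original theorem, Theorem 1 concerns a global minimizer and the risk at the design points. It does not address optimization, and its term $e^{-cL}$ does not vanish at fixed depth.

## A Other Related Works

**Weight decay and sparsity.** The AM–GM estimate in Appendix B.2 is the easy direction of the $\ell_{2/L}$ equivalence of Savarese et al. (2019) and Zhang & Wang (2023). The latter also separate large subnetworks from small ones, and observe that large biases can be truncated. We use both ideas. What we add is to describe each subnetwork with a number of digits proportional to its own cost. This makes the complexity linear in the penalty and removes the need for a norm constraint.

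**Penalties and code lengths.** Risk bounds from a weighted countable cover go back to Barron & Cover (1991). Barron et al. (2008) extended them to continuous parameters, and Klusowski & Barron (2016) applied them to shallow networks. Appendix B.3 is an instance of this method. Ohn & Kim (2020) prove oracle inequalities for deep networks with a clipped $\ell_1$ penalty, and Yang & Zhou (2023) do so for regularized shallow networks. For other architectures, Jacot (2025) relates weight norm to circuit size, and Mușat (2026) relates it to program length when weights have constant precision.

**Approximation and adaptivity.** Selecting large coefficients level by level is a standard method of nonlinear approximation (Birgé & Massart, 2000; Dũng, 2011a). Multiplication by iterated tent maps is due to Yarotsky (2017), and its use for B-splines to Suzuki (2019). Appendix C proves the forms we need. Banerjee & Sarkar (2026) study pointwise adaptivity for a different estimator, which trains a network near each query point.

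## B Proof of Estimation Error

### B.1 Rounding One Subnetwork

*Proof of Lemma 5.* Let $z_\ell$ be the preactivation of hidden layer $\ell$ at the input $0$. Let $u_\ell$ be the output of layer $\ell$ at $x$ minus its output at $0$. Then
$$
u_0=x,\qquad u_\ell=\phi(W_\ell u_{\ell-1},z_\ell)\quad(1\le\ell<L),\qquad u_L=W_Lu_{L-1}=g(x)-g(0),
$$
where $\phi(v,z)=\rho(v+z)-\rho(z)$ acts coordinatewise.

The scalar function $\phi$ is $1$-Lipschitz in each argument and vanishes at $v=0$. Hence $\|u_\ell\|_2\le\|x\|_2\le\sqrt d$, whatever the $z_\ell$ are. Also, $\phi(v,z)=v$ when $z\ge|v|$, and $\phi(v,z)=0$ when $z\le-|v|$. Clipping the entries of each $z_\ell$ to $[-\sqrt d,\sqrt d]$ therefore leaves every $u_\ell$ unchanged.

Now all entries of $W_\ell$ and $z_\ell/\sqrt d$ lie in $[-1,1]$. Round them toward zero to multiples of $\xi=\eta/(2Lw)$. This does not increase any Frobenius norm. Each matrix has at most $w^2$ entries, so the rounded recursion $u'_\ell$ satisfies
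$$
\|u_\ell-u'_\ell\|_2\le\|u_{\ell-1}-u'_{\ell-1}\|_2+w\xi\sqrt d+\sqrt w\,\xi\sqrt d .
$$
The output thus changes by at most $2Lw\xi\sqrt d=\sqrt d\,\eta$. There are at most $2w^2L$ rounded entries, and each takes at most $3/\xi=6Lw/\eta$ values. ∎

### B.2 Describing a Parallel Network

Positive homogeneity of $\rho$ gives a **rescaling rule**. For $\beta_1,\dots,\beta_L>0$, replacing each $(W_\ell,b_\ell)$ by $(\beta_\ell W_\ell,\ \beta_1\cdots\beta_\ell\, b_\ell)$ multiplies a subnetwork by $\beta_1\cdots\beta_L$.

*Proof of Theorem 4.* Let $g$ be a subnetwork of cost $t$. By the AM–GM inequality,
$$
\prod_{\ell=1}^L\|W_\ell\|_F\le\big(R(g)/L\big)^{L/2}=2^{-L}t^{L/2}.
$$
By rescaling, $g-g(0)\in\beta\mathcal G$ for every $\beta\ge2^{-L}t^{L/2}$. This also holds if some $W_\ell=0$, since $g$ is then constant. There are two cases.

- If $t<1$, Lemma 5 gives $\|g-g(0)\|_\infty\le\delta t^{L/2}\le\delta t$.
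- If $t\ge1$, put $k=\lfloor t\rfloor$. Since $t\le4^k$, we have $g-g(0)\in2^{(k-1)L}\mathcal G$. By Lemma 5 with $\eta=2^{-kL}$, this set has a $\delta$-cover $\mathcal H_k$ with
$$
|\mathcal H_k|\le(6Lw\,2^{kL})^{2w^2L}\le(6w)^{2w^2L^2k}=e^{Ak/2},
$$
where we used $6L\le3^L$ for $L\ge3$. So some element of $\mathcal H_k$ is within $\delta\le\delta t$ of $g-g(0)$.

Let $\mathcal S_0=\{0\}$. For $K\ge1$, let $\mathcal S_K$ consist of all sums $h_1+\dots+h_J$, of any length $J$, with $h_i\in\mathcal H_{k_i}$ and $k_1+\dots+k_J=K$. There are $2^{K-1}$ ways to write $K$ as an ordered sum of positive integers. Hence $|\mathcal S_K|\le2^Ke^{AK/2}$, and
$$
\sum_K|\mathcal S_K|e^{-AK}\le\sum_K\big(2e^{-A/2}\big)^K\le2 .
$$

Given $f=\sum_jg_j$, let $h$ be the sum of the approximants from the second case. Then $h\in\mathcal S_K$ with $K=\sum_j\lfloor T(g_j)\rfloor\le T(f)$. The errors from both cases add up to at most $\delta T(f)$. ∎

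### B.3 The Oracle Inequality

*Proof of Proposition 6.* Write $\Delta=\hat f-f_0$ and $\hat T=T(\hat f)$. Comparing $\hat f$ with the zero network in (2) gives
$$
\|y-\hat f\|_n^2+\mu\hat T\le\|y\|_n^2. \tag{6}
$$
In particular, $\|\Delta\|_n^2$ and $\hat T$ are integrable. Comparing $\hat f$ with the fixed network $f$ and taking expectations gives
$$
\mathbb E\|\Delta\|_n^2\le\|f-f_0\|_n^2+\mu T(f)+\mathbb E\big[2\langle\epsilon,\Delta\rangle_n-\mu\hat T\big]. \tag{7}
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts the mean, and put $v_h=\Pi(h-f_0)$. Define
$$
Z=\sum_{K\ge0}\sum_{h\in\mathcal S_K}e^{-AK}\exp\Big\{\frac n{8\sigma^2}\Big(2\langle\epsilon,v_h\rangle_n-\frac14\|v_h\|_n^2\Big)\Big\}.
$$
Since $\langle\epsilon,v_h\rangle_n\sim N(0,\sigma^2\|v_h\|_n^2/n)$, each factor $\exp\{\cdots\}$ has mean one. Thus $\mathbb EZ\le2$, and Jensen's inequality gives $\mathbb E\log Z\le\log2$.

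Now take $K\le\hat T$ and $h\in\mathcal S_K$ from Theorem 4, applied to $\hat f$. The output biases are unpenalized, so $y-\hat f$ has sample mean zero. Writing $\bar\epsilon$ for the sample mean of the noise, we obtain
$$
\Delta=\bar\epsilon\,\mathbf 1+v_h+\zeta,\qquad\text{where }\zeta=\Pi(\hat f-h).
$$
By Theorem 4, (6) and $\mu\ge2^{-L/2}$,
$$
\|\zeta\|_n\le\delta\hat T\le U:=\sqrt d\,2^{-L/2}\|y\|_n^2 .
$$
In particular, $\|v_h\|_n=\|\Pi\Delta-\zeta\|_n\le\|\Delta\|_n+U$. The sum $Z$ is at least its term indexed by $(K,h)$, and $\mu\ge8\sigma^2A/n$. Therefore
$$
2\langle\epsilon,v_h\rangle_n\le\frac14\|v_h\|_n^2+\frac{8\sigma^2}{n}(AK+\log Z)\le\frac12\|\Delta\|_n^2+\frac12U^2+\mu\hat T+\frac{8\sigma^2}n\log Z .
$$
Adding the other two components of $\Delta$ yields
$$
2\langle\epsilon,\Delta\rangle_n-\mu\hat T\le\frac12\|\Delta\|_n^2+\Big(2\bar\epsilon^{\,2}+\frac{8\sigma^2}n\log Z\Big)+\Big(2\|\epsilon\|_nU+\frac12U^2\Big).
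$$
The first bracket has mean at most $8\sigma^2/n$. The second has mean $\lesssim2^{-L/2}$ by Cauchy–Schwarz, because $\mathbb E\|\epsilon\|_n^2=\sigma^2$ and $\mathbb E\|y\|_n^4\le\max_i\mathbb Ey_i^4\lesssim1$. Substitute into (7) and move $\frac12\mathbb E\|\Delta\|_n^2$ to the left side. ∎

## C Proof of Approximation Error

### C.1 Thresholding the B-spline Expansion

*Proof of Proposition 7.* Fix an integer $J\ge0$. Keep all terms of (1) at levels $k\le J$. At a level $k>J$, keep those with
$$
|a_{k,\nu}|>\tau_k:=F\,2^{-J\alpha-\gamma(k-J)/2}.
$$
By (1) and $\gamma\le\alpha-d/p$,
$$
\|(a_{k,\nu})_\nu\|_p/\tau_k\le2^{Jd/p-\gamma(k-J)/2}.
$$
If $p=\infty$, nothing is kept at such a level. If $p<\infty$, raising this bound to the power $p\ge1$ shows that at most $2^{Jd-\gamma(k-J)/2}$ terms are kept.

In total we keep at most $C_12^{Jd}$ terms, for a constant $C_1\ge1$. All of them have $k\le J+2Jd/\gamma\le3Jd/\gamma$. The translates of $\psi$ are nonnegative and sum to one, so the discarded terms have a sum of supremum norm at most $\sum_{k>J}\tau_k\lesssim2^{-J\alpha}$.

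If $N\ge C_1$, take the largest $J$ with $C_12^{Jd}\le N$. If $N<C_1$, the empty sum suffices, since $\|f_0\|_\infty\lesssim1$ by (1). ∎

### C.2 Approximating One B-spline

*Proof of Lemma 8.* **Multiplication.** On $[0,1]$, let $Q(t)=t(1-t)$, and let $\Lambda(t)=2\rho(t)-4\rho(t-\frac12)$ be the tent map. Direct substitution shows that $4Q=\Lambda+Q\circ\Lambda$. Iterating this identity, the sum $Q_\kappa=\sum_{i=1}^\kappa4^{-i}\Lambda^{\circ i}$ satisfies
$$
0\le Q-Q_\kappa=4^{-\kappa}\,Q\circ\Lambda^{\circ\kappa}\le4^{-\kappa}.
$$
We compute $Q_\kappa$ with $\kappa$ hidden layers of three units. Layer $i$ holds $\rho(\Lambda^{\circ(i-1)})$, $\rho(\Lambda^{\circ(i-1)}-\frac12)$ and $\rho(Q_{i-1})=Q_{i-1}$. Both $\Lambda^{\circ i}$ and $Q_i$ are linear combinations of these, with coefficients at most $4$ in absolute value.

For $u,v\in[0,1]$,
$$
uv=Q\Big(\frac{1+u-v}2\Big)-Q\Big(\frac{u+v}2\Big)+\frac{u+v}2-\frac14 .
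$$
Replace $Q$ by $Q_\kappa$, and clip the result to $[0,1]$ using $t\mapsto\rho(t)-\rho(t-1)$. This gives a block of $\kappa+1$ hidden layers, of width six and with bounded weights, that multiplies with error at most $4^{-\kappa}$.

**The spline.** Two hidden layers of width at most $(r+2)d$ compute the $(r+1)d$ features
$$
z_{ij}=\frac{\rho(x_i-j)-\rho(x_i-r-1)}{r+1}=\frac{\rho(\min(x_i,r+1)-j)}{r+1}\in[0,1],\qquad 1\le i\le d,\ \ 0\le j\le r .
$$
Since $\varphi(t)=\varphi(\min(t,r+1))$, the function $\psi$ is a fixed polynomial in these features on all of $\mathbb R^d$.

Evaluate its monomials in succession, one factor at a time, with the multiplication block. A ReLU unit copies a nonnegative number exactly, so $(r+1)d$ units can carry the features forward. Two more units accumulate the absolute values of the positive terms and of the negative terms. The output is the difference of the two totals.

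This uses width at most $(r+2)d+8\le w$, and unused units get zero weights. The number $D$ of multiplications depends only on $r$ and $d$, and so does a bound on all the Frobenius norms. Every factor and partial product lies in $[0,1]$, so errors at most add along a monomial. The total error is therefore at most $C\,4^{-\kappa}$, with $C=C(r,d)$.

The depth is $D(\kappa+1)+3$. Take $\kappa=\lfloor(L-3)/D\rfloor-1$, and reach depth exactly $L$ by inserting layers that copy the features. If $\kappa\ge1$, this proves the lemma with $c_0=(\log4)/D$. Otherwise $L<2D+3$, and $\tilde\psi=0$ works after enlarging $C_0$. ∎

### C.3 Assembling the Parallel Network

*Proof of Theorem 9.* Take the sum from Proposition 7. Since $N\le e^{\gamma L/5}$, all its levels satisfy $k\le L$. Replace each term $a_{k,\nu}\psi(2^kx-\nu)$ by the subnetwork $a_{k,\nu}\tilde\psi(2^kx-\nu)$, and set the remaining subnetworks to zero. As $|a_{k,\nu}|\le F$, this adds a uniform error of at most $NFC_0e^{-c_0L}\lesssim e^{-c_1L}$.

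Compared with $\tilde\psi$, such a subnetwork has its first weight matrix multiplied by $2^k$ and its last by $a_{k,\nu}$. The shift $\nu$ affects only a bias. Apply the rescaling rule with $\beta_1=2^{k/L-k}$ and $\beta_2=\dots=\beta_L=2^{k/L}$. The function is unchanged, and every weight matrix now has Frobenius norm at most $2C_0\max(1,F)$. Each of these subnetworks thus has cost $\lesssim1$, which gives $T(f)\lesssim N$. ∎

## D Proof of the Main Theorem

*Proof of Theorem 1.* Put $s=\alpha/d$ and $\theta=2s/(2s+1)$. Apply Theorem 9 with
$$
N=\min\{\mu^{-1/(2s+1)},\ M,\ e^{c_1L}\},
$$
and insert the resulting network into Proposition 6. Using (5),
$$
\begin{aligned}
\mathrm{MSE}(\hat f)&\lesssim N^{-2s}+\mu N+e^{-2c_1L}+n^{-1}+2^{-L/2}\\
&\lesssim\mu^\theta+M^{-2s}+e^{-2sc_1L}+e^{-2c_1L}+n^{-1}+2^{-L/2}\\
&\lesssim(A/n)^\theta+M^{-2s}+e^{-cL}
\end{aligned}
$$
for any $0<c\le\min\{2sc_1,\ 2c_1,\ (\theta\log2)/2\}$. Since $s\ge\gamma/d$, we can choose $c$ to depend only on $m$, $d$ and $\gamma$. This proves (3).

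For (4), put
$$
\theta'=\frac{2s}{2s+1-2/(pL)},\qquad V=w^{4-4/L}L^{2-4/L}\ge1 .
$$
We have $A\lesssim V$, because $4-4/L\ge8/3$ and $L^{4/L}$ is bounded. We also have $(1-2/L)\theta'\le\theta\le\theta'$, because $0\le1/p\le2s+1$. Hence
$$
(A/n)^\theta\lesssim V^{\theta'}n^{-(1-2/L)\theta'} .
$$
Finally, the hypothesis on $M$ gives $M^{-2s}\lesssim n^{-(1-2/L)\theta'}$. Substituting both bounds into (3) proves (4). ∎
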